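\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round,comma]{natbib}

\newcommand{\zon}{\{0,1\}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\epsilon}
\newcommand{\runin}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Peaks, Valleys and One-sided Approximation of\\ Submodular Functions by Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the direction in which a decision tree errs when it approximates a submodular function over the uniform distribution on $\zon$. Within a leaf the error is again submodular. It takes both signs, however, and can be far smaller than the range of the function, so the known tail bounds say little about it. Our main result is that the peaks of a submodular function are quadratically rarer than its valleys. If $f$ exceeds $\theta$ with probability at most $1/5$ and falls below $\theta-t$ with probability $\delta$, then it exceeds $\theta+Ct$ with probability at most $\delta^2/4+O(\delta^{5/2})$, for an absolute constant $C$. No assumption on monotonicity, sign or marginal values is needed. It follows that $\|(f-\E f)_+\|_{2q}=O(\|(f-\E f)_-\|_q)$ for every $q\ge1$. The same technique shows that every submodular function reaches its mean with probability at least $1/324$, and that a monotone one has a sub-Gaussian upper tail on the scale of its own quantiles.

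We use these results to turn any decision tree into an upper bound on $f$ that fails with probability $\delta$, from $O(\delta^{-1/2})$ random examples per leaf. Arbitrary functions require order $1/\delta$ examples, and monotone submodular functions need only $O(\log(1/\delta))$.

We also prove that the exponent $2$, the coefficient $1/4$, the moment $2q$ and the sample size $\delta^{-1/2}$ are optimal.
\end{abstract}

\section{Introduction}

We study the sign of the error in approximations of submodular functions. Submodularity expresses diminishing returns, and is shared by cuts, coverage functions, matroid ranks and many models of valuations. \citet{BH} introduced the problem of learning such functions from random examples. Over the uniform distribution, the known algorithms rest on approximation by simpler functions. In particular, \citet{FKV}, building on \citet{GHRU}, proved that every submodular $f:\zon\to[0,1]$ is within $\ell_2$-distance $\eps$ of a decision tree $T$ of rank $4/\eps^2$. They split the cube into subcubes and replace $f$ by its mean on each of them.

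An $\ell_2$ guarantee treats overestimates and underestimates alike, but submodular functions do not. It is easy to hide a \emph{valley}, a rare set on which $f$ is unusually low. A long disjunction has one, and the lower bound of \citet{FKV} encodes an arbitrary Boolean function by lowering values in the middle layer of the cube. \emph{Peaks} seem harder to hide: a non-negative submodular function never exceeds four times its mean \citep{FMV}. That fact is too coarse for the error of a good approximation. If a leaf of $T$ holds a constant or an affine function, then the \emph{residual} $f-T$ is submodular on that leaf. But it takes both signs, and its typical size can be tiny compared with its range.

In this work we ask whether a decision tree that fits a submodular function on almost all inputs can badly underestimate it on the remaining ones. Equivalently, how large and how frequent can the peaks of a signed submodular function be, measured against its own fluctuations? We have not found this question in the literature. The answer is that peaks can be hidden, but only together with valleys of comparable depth that are much more frequent.

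\subsection{Our Results}

Our results are of three kinds: inequalities that hold for every submodular function, their consequences for decision trees, and examples showing that the bounds are tight. Here probabilities and norms refer to the uniform distribution, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

\runin{Structural results:} The main theorem bounds the upper tail by the square of the lower tail.

\begin{theorem}\label{th:main}
For every $\rho<1/4$ there is a constant $C$ with the following property. Let $f:\zon\to\R$ be submodular, let $\Pr[f>\theta]\le\rho$, let $t\ge0$ and put $\delta=\Pr[f<\theta-t]$. Then
$$\Pr[f>\theta+Ct]\le \frac{\delta^2}{4}+C\delta^{5/2}.$$
\end{theorem}

Integrating this bound gives a one-sided form of hypercontractivity, with no restriction on the degree of $f$.

\begin{corollary}\label{cor:moments}
There is an absolute constant $C$ such that for every submodular $f:\zon\to\R$ and $1\le q\le\infty$,
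$$\|(f-\E f)_+\|_{2q}\le C\,\|(f-\E f)_-\|_q .$$
\end{corollary}

For $q=\infty$ this is, up to the constant, the inequality of \citet{FMV} quoted above. For $q=1$ it says that in each leaf, the $\ell_1$ error of the mean controls its underestimates in $\ell_2$. Our technique also shows that the mean cannot be held up by a rare event.

\begin{theorem}\label{th:mean}
Every submodular $f:\zon\to\R$ satisfies $\Pr[f\ge\E f]\ge1/324$.
\end{theorem}

For example, a random bipartition of any weighted hypergraph cuts at least the expected weight with probability $1/324$ or more, whatever the sizes of the edges. In the other direction there is no such bound: a disjunction of $n$ variables has $\Pr[f\le \E f]=2^{-n}$. We prove Theorems~\ref{th:main} and~\ref{th:mean} for all bounded product distributions.

For monotone functions, the upper tail does not depend on the valleys at all.

\begin{theorem}\label{th:monotone}
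Let $f:\zon\to\R$ be monotone and submodular.
\begin{enumerate}
\item If $\Pr[f\ge a]\ge1/2$ and $\Pr[f>b]\le1/100$, then $\Pr[f>a+10t(b-a)]\le e^{-t^2}$ for all $t\ge1$.
\item If $\sigma^2=\Var[f]>0$, then $\Pr[f\ge\E f+t\sigma]\le e^{-t^2/2}$ for all $t>0$.
\end{enumerate}
\end{theorem}

All of these results come from one construction. We sample a point of a rare event by walking down a decision tree, and separate the steps that are biased towards $1$ from those that are biased towards $0$. The rarity of the event is a product of two factors, one for each kind of step. Submodularity lets us undo all the steps of either kind. Undoing the kind with the larger factor leaves at most the square root of the rarity.

\runin{Algorithmic applications:} The largest of $m$ random values of an arbitrary function is exceeded by a fresh value with probability at most $1/(m+1)$ \citep{Wilks}, and a function with one rare spike shows that this order is the best possible. We show that for a submodular function, the largest value plus a constant times the observed range is exceeded with probability $O(1/m^2)$. Applied in every leaf, this gives the following.

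\begin{theorem}\label{th:tree}
There is an algorithm that takes $\delta\in(0,1/2]$, a decision tree $T$ with affine leaves, and $O(\delta^{-1/2})$ uniform examples of a submodular $f:\zon\to\R$ from each leaf. It adds a constant to each leaf, and the resulting tree $T^+$ satisfies, for all $1\le q<\infty$,
$$\Pr[f(x)>T^+(x)]\le\delta \qquad\text{and}\qquad \big(\E\|T^+-f\|_q^q\big)^{1/q}\le O\big(\delta^{-1/(2q)}\big)\cdot\|T-f\|_q .$$
The probability is over the examples and a uniform $x$, and the expectation is over the examples. If $f$ is monotone and the leaves of $T$ are constants, then $O(\log(1/\delta))$ examples per leaf suffice, and the factor $O(\delta^{-1/(2q)})$ improves to $O(\sqrt{\log(1/\delta)})$.
\end{theorem}

The tree $T$ is arbitrary. It may come from a heuristic, and nothing needs to be known about $f$ in its leaves. Its rank and depth are unchanged.

\runin{Lower bounds:} In Theorem~\ref{th:main}, none of the threshold $1/4$, the exponent $2$ and the coefficient $1/4$ can be improved. Corollary~\ref{cor:moments} is false for every moment above $2q$. The number of examples in Theorem~\ref{th:tree} is optimal even for a tree with one leaf and an arbitrary hypothesis.

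\begin{theorem}\label{th:lower}
Let $n$ be sufficiently large in terms of $m$. Suppose that an algorithm, given $m$ uniform examples of any submodular $f:\zon\to[0,1]$, outputs $h$ with $\Pr[f(x)>h(x)]\le 1/(4096m^2)$. Then on the constant function $f=1/2$ its output has $\E\|h-f\|_1=\Omega(1/\log(2m))$.
\end{theorem}

The algorithm of Theorem~\ref{th:tree} has error zero on constant functions. We have not optimized the constant $1/324$ or the constants $C$, and our proofs give large values for the latter.

\subsection{Related Work}

Bounded submodular functions can be approximated by polynomials \citep{CKKL,FV15}, decision trees \citep{FKV} and juntas \citep{FV16}. The $\ell_1$ and $\ell_2$ bounds in these works are relative to the range of the function and are symmetric in the sign of the error. The standard tail bounds for a non-negative $\alpha$-Lipschitz submodular function use $\alpha\,\E f$ in place of the variance \citep{BLM,Von,CVZ,BH}. They apply in the leaves of the particular tree built by \citet{FKV}. They do not adapt to the actual size of the residual, and they give nothing comparable for other trees. Bounds of this kind hold for all self-bounding functions, whereas Theorems~\ref{th:main} and~\ref{th:mean} already fail for XOS functions (Section~\ref{sec:examples}). \citet{AUV} show that random samples do not estimate the means of all submodular functions simultaneously. In our setting $f$ is fixed before the sample is drawn.

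The closest result in spirit is due to \citet{PV}. They prove that a concave function of a Gaussian vector has a sub-Gaussian upper tail on the scale of its mean deviation. Their proof uses Ehrhard's inequality. Theorem~\ref{th:monotone} is an analogue on the cube, and our examples show that without monotonicity the tail can be polynomial. Tail bounds in terms of the variance are often derived from Harris' inequality, as in \citet{Janson} and \citet{Tanguy}. We therefore regard the first part of Theorem~\ref{th:monotone} as its main content.

Statements like Theorem~\ref{th:mean} are known for polynomials of degree $d$, with probability $e^{-O(d)}$ \citep{OD}. They are also known, with an additive slack, for sums of independent non-negative variables \citep{Feige}; see \citet{Fu} and \citet{NW} for recent sharp forms.

Our proofs borrow three ideas. Coupling a conditioned product measure to the original one, a coordinate at a time, goes back to \citet{Marton}; see \citet{Lehec} for a continuous version. Cutting a path at a stopping time is the device of \citet{HJ} for sums of independent variables. Treating increasing and decreasing coordinates in two separate passes is how \citet{FMV}, \citet{GHRU} and \citet{FKV} handle non-monotone functions.

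\section{Preliminaries}

\runin{Distributions.} Let $k\ge2$ be an integer. We write $D$ for a product distribution on $\zon$ with $\Pr[x_i=1]=\mu_i$, and assume that it is \emph{$1/k$-bounded}: $\mu_i\in[1/k,1-1/k]$ for all $i$. The uniform distribution is the case $k=2$. Expressions such as $\E f$, $\Pr[A]$ and $\|f\|_q$, in which no random point is named, refer to $x\sim D$.

\runin{Submodularity.} A function $f:\zon\to\R$ is submodular if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$. Equivalently, all its second differences $\partial_i\partial_jf$ with $i\neq j$ are non-positive. Monotone means non-decreasing. Submodularity is preserved by restricting to a subcube and by adding an affine function. The first part of the next fact follows from the definition by induction on $k$. The second is Lemma~2.2 of \citet{FMV}.

\begin{fact}\label{fact:sub}
Let $f$ be submodular.
\begin{enumerate}
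\item Let $y^1,\dots,y^k$ be obtained from $z$ by flipping disjoint sets of coordinates, with all flips going from $0$ to $1$ or all going from $1$ to $0$. Let $x$ be obtained from $z$ by making all these flips. Then $f(x)+(k-1)f(z)\le\sum_j f(y^j)$.
\item Let $u\le x$, and let each $V_i$ independently equal $x_i$ with probability $c$ and $u_i$ otherwise. Then $\E f(V)\ge cf(x)+(1-c)f(u)$.
\end{enumerate}
\end{fact}

\runin{Decision Trees.} Each internal node queries a variable, and each leaf holds a function of the variables not queried on its path. The leaves are \emph{affine} if all these functions have degree at most one. The inputs that reach a leaf form a subcube, so in this case $f-T$ is submodular on every leaf whenever $f$ is submodular.

\runin{Relative Entropy.} For a random point $V$, let $\KL(V)$ be the relative entropy of its law with respect to $D$, in natural logarithms. Let $\kl(a\|b)$ be the relative entropy between two bits with means $a$ and $b$. We use the following standard facts \citep[see][]{CT}. The second follows from the first by taking $\phi=\ln(1/\Pr[B])\cdot\one_B$, and the third is the chain rule combined with convexity.

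\begin{fact}\label{fact:ent}
\begin{enumerate}
\item $\E\phi(V)\le\KL(V)+\ln\E e^{\phi}$ for every $\phi:\zon\to\R$.
\item $\Pr[V\in B]\cdot\ln(1/\Pr[B])\le\KL(V)+\ln2$ for every non-empty $B\subseteq\zon$.
\item Suppose that $V_i$ is generated in round $i$, and equals $1$ with probability $p_i$ given everything that happened in earlier rounds. Then $\KL(V)\le\sum_i\E\,\kl(p_i\|\mu_i)$, with equality if each $p_i$ is a function of $V_1,\dots,V_{i-1}$.
\item $2(a-b)^2\le\kl(a\|b)\le(a-b)^2/(b(1-b))$.
\end{enumerate}
\end{fact}

\section{Decomposition of Rare Events Along a Decision Tree}\label{sec:coupling}

We now bound the value of a submodular function at a random point of a rare event by its values at points that are less rare. Fix a non-empty $A\subseteq\zon$ and put $K=1/\Pr[A]$.

Consider the complete decision tree that queries $x_1,\dots,x_n$ in order. We walk down this tree using independent uniform variables $\xi_1,\dots,\xi_n\in[0,1]$. Having chosen $X_{<i}=(X_1,\dots,X_{i-1})$, set
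$$\nu_i=\Pr_{x\sim D}[x_i=1\mid x\in A,\ x_{<i}=X_{<i}],\qquad X_i=\one[\xi_i\le\nu_i],\qquad U_i=\one[\xi_i\le\mu_i].$$
Then $U$ has law $D$, and $X$ has law $D$ conditioned on $A$. Let $P=\{i:\nu_i\ge\mu_i\}$ and $N=[n]\setminus P$. We have $X_i\ge U_i$ on $P$ and $X_i\le U_i$ on $N$. If $A$ is closed upwards then $N=\emptyset$.

The likelihood ratio of step $i$ is $r_i=\nu_i/\mu_i$ if $X_i=1$, and $r_i=(1-\nu_i)/(1-\mu_i)$ otherwise. For $S\subseteq[n]$ put $r(S)=\prod_{i\in S}r_i$. With probability one, $0<r_i\le k$ and
\begin{equation}\label{eq:total}
r(P)\,r(N)=K .
\end{equation}
By Fact~\ref{fact:ent}(3), we also have $\sum_i\E\,\kl(\nu_i\|\mu_i)=\KL(X)=\ln K$.

Call a random set $S\subseteq[n]$ \emph{predictable} if $X_{<i}$ determines whether $i\in S$. The sets $P$ and $N$ are predictable. Let $X^S$ be the point that agrees with $X$ on $S$ and with $U$ elsewhere.

\begin{lemma}\label{lem:change}
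Let $S$ be predictable, and let $\omega\ge0$ be a random variable such that $\omega\, r(S)\le H$ for a constant $H$. Then $\E[\omega\,\phi(X^S)]\le H\,\E\phi$ for every $\phi\ge0$.
\end{lemma}
\begin{proof}
Fix $z\in\zon$. Given $\xi_1,\dots,\xi_{i-1}$, the expectation of $\one[X^S_i=z_i]/r(S\cap\{i\})$ is at most $\Pr_D[x_i=z_i]$. Indeed, it equals this probability unless $i\in S$ and $X_i=z_i$ is impossible, in which case it is zero. Taking expectations for $i=n,\dots,1$ in turn gives $\E[\one[X^S=z]/r(S)]\le D(z)$. Now use $\omega\le H/r(S)$, multiply by $\phi(z)$ and sum over $z$.
\end{proof}

\subsection{Splitting the Path}

The next lemma is the source of the exponent $2$ and of the coefficient $1/4$.

\begin{lemma}\label{lem:split}
For every $R\ge1$ there are random points $Y,Y',Z$ and a random bit $J$, defined jointly with $X$, with the following properties.
\begin{enumerate}
\item[(a)] $f(X)\le f(Y)+J\cdot(f(Y')-f(Z))$ for every submodular $f$.
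\item[(b)] For every $\phi\ge0$,
$$\E\phi(Y)\le kR\sqrt K\,\E\phi,\qquad \E[J\phi(Y')]\le\frac{2K}{R}\,\E\phi,\qquad \E\phi(Z)\le\sqrt K\,\E\phi .$$
\item[(c)] $\Pr[Z\in B]\le\frac{\sqrt K}{2}\Pr[B]+\frac{2}{\sqrt K}$ for every $B\subseteq\zon$.
\end{enumerate}
If $A$ is closed upwards, we can instead achieve (a) with $Z=U$, $\E\phi(Y)\le kR\,\E\phi$ and $\E[J\phi(Y')]\le(K/R)\,\E\phi$.
\end{lemma}
\begin{proof}
Let $S$ be one of $P$ and $N$, and let $\bar S$ be the other. We cut $S$ when its running likelihood ratio first exceeds $R$:
$$S'=\{i\in S:\ r(S\cap[j])\le R\text{ for all }j<i\},\qquad S''=S\setminus S'.$$
Both sets are predictable. Define
$$Y=X^{\bar S\cup S'},\qquad Y'=X^{\bar S\cup S''},\qquad Z=X^{\bar S},\qquad J=\one[S''\ne\emptyset].$$
The points $Y$ and $Y'$ are obtained from $Z$ by flipping disjoint sets of coordinates in the same direction, and making all these flips gives $X$. If $J=0$ then $Y=X$. This proves (a) for either choice of $S$.

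A single step multiplies the ratio by at most $k$, so $r(S')\le kR$. If $J=1$ then $r(S')>R$. Hence
\begin{equation}\label{eq:ratios}
r(\bar S\cup S')\le kR\cdot r(\bar S),\qquad J\cdot r(\bar S\cup S'')\le K/R .
\end{equation}
If $A$ is closed upwards, take $S=P$. Then $\bar S=\emptyset$, and the last assertion follows from Lemma~\ref{lem:change}.

In general, once the walk is complete, we choose $S\in\{P,N\}$ at random with probability
$$\omega_S=\frac{r(S)}{r(P)+r(N)}.$$
By \eqref{eq:total}, $\omega_S\, r(\bar S)=K/(r(P)+r(N))\le\sqrt K/2$. Together with \eqref{eq:ratios}, this lets us apply Lemma~\ref{lem:change} to $Y$, $Y'$ and $Z$ with the weights $\omega_S$, $J\omega_S$ and $\omega_S$, and with $H=kR\sqrt K/2$, $K/R$ and $\sqrt K/2$, respectively. Adding the bounds for the two choices of $S$ gives (b).

For (c), we show that the two choices put $Z$ in essentially different places. Let
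$$g_S(z)=\E\big[\omega_S\one[X^{\bar S}=z]\big]/D(z),\qquad h_S(z)=\Pr[X^{\bar S}=z]/D(z).$$
The density of $Z$ with respect to $D$ is $g_P+g_N$. We have $g_S\le h_S$, and $g_S\le H:=\sqrt K/2$ by Lemma~\ref{lem:change}. Expanding $(H-g_P)(H-g_N)\ge0$ gives
$$g_P+g_N\le H+h_Ph_N/H .$$
It remains to prove that $\E[h_Ph_N]\le1$.

Given $\xi_1,\dots,\xi_{i-1}$, the bit $X^N_i$ equals $1$ with probability $\min\{\nu_i,\mu_i\}$, and $X^P_i$ equals $1$ with probability $\max\{\nu_i,\mu_i\}$. Averaging, we obtain
$$a_i:=\Pr[X^N_i=1\mid X^N_{<i}=z_{<i}]\ \le\ \mu_i\ \le\ a_i':=\Pr[X^P_i=1\mid X^P_{<i}=z_{<i}],$$
where we use the value $\mu_i$ if the condition has probability zero. Each of $h_P(z)$ and $h_N(z)$ is a product of $n$ one-step likelihood ratios. For $z\sim D$ and given $z_{<i}$, the product of the two $i$-th ratios has expectation
$$\frac{a_ia_i'}{\mu_i}+\frac{(1-a_i)(1-a_i')}{1-\mu_i}=1+\frac{(a_i-\mu_i)(a_i'-\mu_i)}{\mu_i(1-\mu_i)}\le1 .$$
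Hence $\E[h_Ph_N]\le1$.
\end{proof}

We can already prove Theorem~\ref{th:mean}.

\begin{theorem}[Theorem~\ref{th:mean} for product distributions]\label{th:mean-k}
If $D$ is $1/k$-bounded and $f$ is submodular, then $\Pr[f\ge\E f]\ge1/(81k^2)$.
\end{theorem}
\begin{proof}
We may assume that $\E f=0$ and that $f$ is not constant, so that $\Delta:=\E f_+=\E f_->0$. Apply Lemma~\ref{lem:split} to $A=\{f\ge0\}$ with $R=4$. Then
$$K\Delta=\E f(X)\le\E f_+(Y)+\E[Jf_+(Y')]+\E f_-(Z)\le\big(4k\sqrt K+K/2+\sqrt K\big)\Delta .$$
Therefore $\sqrt K\le8k+2\le9k$.
\end{proof}

\subsection{Reflecting the Path}

Lemma~\ref{lem:split} bounds a high peak in terms of lower peaks and valleys. To start an induction we need a bound in terms of valleys and typical values alone. We obtain one by reversing the bias of the steps. The inequality below is a randomized version of the four-term inequality of \citet{FMV}.

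\begin{lemma}\label{lem:reflect}
There are random points $V^1,V^2,V^3$ with $\KL(V^s)\le2\ln K$, and random points $U^{jl}$, $j,l\in[k]$, each with law $D$, such that for every submodular $f$,
$$f(X)+(k-1)f(V^1)+(k-1)f(V^2)+(k-1)^2f(V^3)\le\sum_{j,l}f(U^{jl}).$$
\end{lemma}
\begin{proof}
Let $w_i=(k\mu_i-\nu_i)/(k-1)$. Since $1\le k\mu_i\le k-1$, we have $w_i\in[0,1]$. The numbers $w_i$ and $\nu_i$ lie on opposite sides of $\mu_i$. Put $W_i=\one[\xi_i\le w_i]$. Divide the interval between $w_i$ and $\nu_i$ into $k$ equal parts. Let $U^j_i=X_i$ if $\xi_i$ is in the $j$-th part, and $U^j_i=W_i$ otherwise. Given $\xi_1,\dots,\xi_{i-1}$, the bit $U^j_i$ equals $1$ with probability $w_i+(\nu_i-w_i)/k=\mu_i$.

Write $(y|z)$ for the point that agrees with $y$ on $P$ and with $z$ on $N$. Since $P$ is predictable, $U^{jl}=(U^j|U^l)$ has law $D$. We have $W\le X$ on $P$ and $W\ge X$ on $N$. So Fact~\ref{fact:sub}(1) gives, for all $y$ and $z$,
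$$f(X|z)+(k-1)f(W|z)\le\sum_jf(U^j|z),\qquad f(y|X)+(k-1)f(y|W)\le\sum_lf(y|U^l).$$
Add the first inequality for $z=X$ to $k-1$ times the first inequality for $z=W$. Then apply the second with $y=U^j$ for each $j$. This gives the claimed inequality with $V^1=(W|X)$, $V^2=(X|W)$ and $V^3=(W|W)$.

Given the past, $V^s_i$ equals $1$ with probability $\nu_i$ or $w_i$. By Fact~\ref{fact:ent}(4) and $\mu_i(1-\mu_i)\ge(k-1)/k^2$,
$$\kl(w_i\|\mu_i)\le\frac{(\nu_i-\mu_i)^2}{(k-1)^2\mu_i(1-\mu_i)}\le\frac{k^2}{2(k-1)^3}\,\kl(\nu_i\|\mu_i)\le2\,\kl(\nu_i\|\mu_i).$$
Fact~\ref{fact:ent}(3) now gives $\KL(V^s)\le2\ln K$.
\end{proof}

\section{Upper Tails of Submodular Functions}

We first use reflection to bound the upper tail by some small power of the lower tail. Each use of splitting then multiplies the exponent by $4/3$, until it reaches $2$.

\begin{theorem}[Theorem~\ref{th:main} for product distributions]\label{th:main-k}
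For every $k\ge2$ and $\rho<1/k^2$ there is a constant $C$ with the following property. Let $D$ be $1/k$-bounded, let $f$ be submodular with $\Pr[f>\theta]\le\rho$, let $t\ge0$ and put $\delta=\Pr[f<\theta-t]$. Then $\Pr[f>\theta+Ct]\le\delta^2/4+C\delta^{5/2}$.
\end{theorem}
\begin{proof}
We may assume that $\theta=0$. Write $\pi(s)=\Pr[f>s]$ and $B=\{f<-t\}$. All constants below depend only on $k$ and $\rho$. The upper bounds that we derive on $\Pr[A]$ are trivial for empty $A$, so we assume that each set $A$ is non-empty.

\runin{A small exponent.} Apply Lemma~\ref{lem:reflect} to $A=\{f>(k^2-1)t\}$. With probability at least $1-k^2\rho$, all the values $f(U^{jl})$ are non-positive. The coefficients of $f(V^1),f(V^2),f(V^3)$ add up to $k^2-1$, so in that case one of these three points lies in $B$. Thus some $V^s$ lies in $B$ with probability at least $2\kappa$, where $\kappa=(1-k^2\rho)/6>0$. In particular $\delta>0$. Fact~\ref{fact:ent}(2) gives $2\kappa\ln(1/\delta)\le2\ln K+\ln2$, and so
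\begin{equation}\label{eq:start}
\pi((k^2-1)t)\le2\delta^{\kappa}.
\end{equation}

\runin{Raising the exponent.} Let $s\ge0$, and apply Lemma~\ref{lem:split} to $A=\{f>2s+t\}$ with $R=K^{1/4}$. By part (a), at least one of three events occurs: $f(Y)>s$; or $J=1$ and $f(Y')>s$; or $Z\in B$. By part (b),
\begin{equation}\label{eq:step}
1\le(k+2)K^{3/4}\pi(s)+\Pr[Z\in B],
\end{equation}
and $\Pr[Z\in B]\le\sqrt K\delta$. One of the two terms in \eqref{eq:step} is at least $1/2$. Since $1/K=\pi(2s+t)$, we get
$$\pi(2s+t)\le\max\Big\{\big(2(k+2)\pi(s)\big)^{4/3},\ 4\delta^2\Big\}.$$
Let $t_0=(k^2-1)t$ and $t_{j+1}=2t_j+t$. Starting from \eqref{eq:start}, induction gives
$$\pi(t_j)\le c_j\,\delta^{\min\{2,\ \kappa(4/3)^j\}}$$
for some constants $c_j$. Taking $j$ with $\kappa(4/3)^j\ge2$, we find constants $C_1,C_2$ such that $\pi(C_1t)\le C_2\delta^2$.

\runin{The leading coefficient.} Let $s=C_1t$ and $p=\pi(2s+t)$, so that $p\le\pi(s)\le C_2\delta^2$. If $p\le\delta^2/4$ we are done. Otherwise $\delta>0$ and $K=1/p<4/\delta^2$. Use \eqref{eq:step} once more, this time with part (c) of Lemma~\ref{lem:split}:
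$$1\le(k+2)\Big(\frac4{\delta^2}\Big)^{3/4}C_2\delta^2+\frac{\delta}{2\sqrt p}+2\sqrt p\ \le\ \frac{\delta}{2\sqrt p}+C_3\sqrt\delta .$$
Multiplying by $\sqrt p\le\sqrt{C_2}\,\delta$ gives $\sqrt p\le\delta/2+C_3\sqrt{C_2}\,\delta^{3/2}$. Hence $p\le\delta^2/4+C_4\delta^{5/2}$, and we can take $C=\max\{2C_1+1,C_4\}$.
\end{proof}

From now on $D$ is uniform unless stated otherwise. Taking $\rho=1/5$, we fix an absolute constant $C_0\ge1$ such that for all submodular $f$ and $t\ge0$,
\begin{equation}\label{eq:simple}
\Pr[f>\theta]\le1/5\quad\Longrightarrow\quad\Pr[f>\theta+C_0t]\le C_0\Pr[f<\theta-t]^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Assume that $\E f=0$ and $q<\infty$. Let $\Delta=\|f_-\|_q$ and $\theta=5\Delta$. Since $\E f_+=\E f_-\le\Delta$, Markov's inequality gives $\Pr[f>\theta]\le1/5$. Put $G=(f-(C_0+1)\theta)_+/C_0$. For $u\ge0$, \eqref{eq:simple} with $t=\theta+u$ says that
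$$\Pr[G>u]\le C_0\Pr[f_->u]^2=C_0\Pr\big[\min\{f_-(x),f_-(x')\}>u\big],$$
where $x$ and $x'$ are independent. Therefore
$$\E G^{2q}\le C_0\,\E\min\{f_-(x),f_-(x')\}^{2q}\le C_0\,\E[f_-(x)^qf_-(x')^q]=C_0\Delta^{2q}.$$
It follows that $\|f_+\|_{2q}\le(5C_0+5+C_0^{3/2})\Delta$. The case $q=\infty$ is obtained in the limit.
\end{proof}

\subsection{Monotone Functions}

If $f$ is monotone, its upper level sets are closed upwards. The walk then has only one kind of step, and undoing these steps leaves a uniform point. We also use the following way of undoing them partially.

\begin{lemma}\label{lem:thin}
Let $A$ be closed upwards and $c\in(0,1]$. Let each $V_i$ independently equal $X_i$ with probability $c$ and $U_i$ otherwise. Then $\KL(V)\le c^2\ln K$, and for every submodular $f$,
$$\E[f(V)\mid X,U]\ge cf(X)+(1-c)f(U).$$
\end{lemma}
\begin{proof}
Since $U\le X$, the last inequality is Fact~\ref{fact:sub}(2). Write $\nu_i=(1+\beta_i)/2$. Given the past, $V_i=1$ with probability $(1+c\beta_i)/2$. The expansion
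$$\kl\Big(\frac{1+\beta}2\,\Big\|\,\frac12\Big)=\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}$$
shows that replacing $\beta$ by $c\beta$ multiplies this quantity by at most $c^2$. Now apply Fact~\ref{fact:ent}(3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:monotone}]
For the first part we may assume that $a=0$, and then $b\ge0$. We prove an exponential tail and then improve it to a sub-Gaussian one. As before, let $\pi(s)=\Pr[f>s]$ and disregard empty sets $A$.

Let $s\ge0$. Apply the last assertion of Lemma~\ref{lem:split} to $A=\{f>2s\}$ with $R=\sqrt K$. With probability at least $1/2$ we have $f(Z)\ge0$. In that case $f(Y)>s$, or else $J=1$ and $f(Y')>s$. So $1/2\le3\sqrt K\,\pi(s)$, that is, $\pi(2s)\le36\,\pi(s)^2$. Since $36\,\pi(b)<1/e$, induction gives $36\,\pi(2^jb)\le e^{-2^j}$. Hence
$$\pi(ub)\le e^{-u/2}/36\qquad\text{for all }u\ge1 .$$
If $b=0$, this shows that $\pi(0)=0$ and we are done. Otherwise
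$$\E e^{f_+/(4b)}=1+\int_0^\infty\tfrac14e^{u/4}\pi(ub)\,du\le e^{1/4}+\frac{e^{-1/4}}{36}<e^{1/3}.$$
Now apply Lemma~\ref{lem:thin} to $A=\{f>10tb\}$ with $c=1/(2t)$. Whenever $f(U)\ge0$, we have $\E[f_+(V)\mid X,U]\ge cf(X)\ge5b$. By Fact~\ref{fact:ent}(1),
$$\frac{5b}{2}\le\E f_+(V)\le4b\Big(\frac{\ln K}{4t^2}+\frac13\Big).$$
This gives $\ln K\ge t^2$, as required.

For the second part, assume that $\E f=0$ and $\sigma=1$, and apply Lemma~\ref{lem:thin} to $A=\{f\ge t\}$. It gives $\E f(V)\ge ct$. By Fact~\ref{fact:ent}(1) with $\phi=ctf$,
$$c^2t^2\le c^2\ln K+\ln\E e^{ctf}=c^2\ln K+c^2t^2/2+O(c^3),$$
where $f$ and $t$ are fixed and $c\to0$. Dividing by $c^2$ and passing to the limit gives $\ln K\ge t^2/2$.
\end{proof}

\section{Applications}

We now return to decision trees. Each result is obtained by applying one of the theorems above to the residual in each leaf.

\subsection{The Sign of the Error}

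\begin{corollary}\label{cor:sign}
Let $f$ be submodular, and let $T$ be any decision tree in which each leaf holds the mean of $f$ on that leaf, or its least-squares affine fit. Then $\Pr[T\le f]\ge1/324$.
\end{corollary}
\begin{proof}
In each leaf, $f-T$ is submodular and has mean zero. Apply Theorem~\ref{th:mean} and average over the leaves.
\end{proof}

In particular, this holds for the low-rank tree of \citet{FKV}. Their analysis bounds only the variance in each leaf, by $\eps^2$. For monotone $f$, Theorem~\ref{th:monotone} shows that this bound alone implies $\Pr[f>T+t\eps]\le e^{-t^2/2}$.

\subsection{Upper Bounds from Random Examples}

We begin with a single leaf.

\begin{lemma}\label{lem:fence}
Let $g$ be submodular, and let $M$ and $L$ be the largest and smallest of its values at $m$ independent uniform points. For a fresh uniform point $x$,
$$\Pr[g(x)>M+C_0(M-L)]\le(4/5)^m+2C_0/m^2 .$$
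\end{lemma}
\begin{proof}
Let $\theta$ be the smallest value of $g$ with $\Pr[g>\theta]\le1/5$. Then $\Pr[g\ge\theta]>1/5$, so $M\ge\theta$ except with probability at most $(4/5)^m$. Fix a sample with $M\ge\theta$. By \eqref{eq:simple}, with threshold $M$ and $t=M-L$, the probability over $x$ is at most $C_0\Pr[g<L]^2$. The expectation of $\Pr[g<L]^2$ over the sample is the probability that two fresh values are both smaller than all $m$ sampled values. By symmetry this is at most $1/\binom{m+2}{2}\le2/m^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
Fix a leaf. Let $g$ be the restriction of $f-T$ to it, and let $x^1,\dots,x^m$ be the examples in it. We add $\tau=M+C_0(M-L)$ to this leaf. By Lemma~\ref{lem:fence}, some $m=O(\delta^{-1/2})$ makes the probability that $g(x)>\tau$ at most $\delta$. Moreover, $|\tau|\le(2C_0+1)\max_j|g(x^j)|$, and so
$$\E|\tau|^q\le(2C_0+1)^q\,m\,\E|g|^q .$$
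Averaging over the leaves gives $\Pr[f(x)>T^+(x)]\le\delta$ and
$$\big(\E\|T^+-T\|_q^q\big)^{1/q}\le(2C_0+1)\,m^{1/q}\,\|T-f\|_q .$$
The triangle inequality completes the proof of the general case.

Now let $f$ be monotone and let the leaves be constants, so that $g$ is monotone. Let $b$ be the $\lceil m/200\rceil$-th largest of the numbers $|g(x^j)|$. Then $b^q\le\frac{200}m\sum_j|g(x^j)|^q$, and so $\E b^q\le200\,\E|g|^q$.

Let $\theta$ be the smallest value of $|g|$ with $\Pr[|g|>\theta]\le1/100$. Then $\Pr[|g|\ge\theta]>1/100$. By the Chernoff bound, $b\ge\theta$ except with probability at most $e^{-m/800}$, which is at most $\delta/2$ for some $m=O(\log(1/\delta))$. When $b\ge\theta$, the first part of Theorem~\ref{th:monotone} applies with $a=-b$. With $t=\sqrt{\ln(2/\delta)}$ it gives $\Pr[g>20tb]\le\delta/2$. We add $\tau=20tb$ to the leaf and finish as before.
\end{proof}

If $T$ has depth $d$, then an expected $O(2^d(m+d))$ uniform examples from the whole cube provide $m$ examples in every leaf.

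\section{Lower Bounds}

\subsection{A Submodular Function with a Hidden Peak}\label{sec:examples}

For $y,z\in\{0,1\}^r$ with $r\ge2$, let $a$ be the number of zeros of $y$ and $b$ the number of ones of $z$. Define
$$F_r(y,z)=\varphi(a,b)=\begin{cases}1-a-b&\text{if }a=0\text{ or }b=0,\\ 0&\text{otherwise.}\end{cases}$$
This function has a single peak, at the point where two subcubes meet. Most points of these subcubes lie in valleys.

\begin{lemma}\label{lem:example}
The function $F_r$ is submodular and takes values in $[1-r,1]$. It satisfies $\E F_r<0$ and
$$\Pr[F_r>0]=4^{-r},\qquad \Pr[F_r<0]=2^{1-r}\big(1-(r+1)2^{-r}\big),\qquad \Pr[F_r\ne0]\le2^{1-r}.$$
\end{lemma}
\begin{proof}
For $b=0$, the function $\varphi$ is linear in $a$. For $b\ge1$, its values at $a=0,1,2,\dots$ are $1-b,0,0,\dots$. So $\varphi$ is concave in $a$, and by symmetry in $b$. Hence all second differences within $y$ or within $z$ are non-positive.

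Raising a bit of $y$ decreases $a$, while raising a bit of $z$ increases $b$. So a mixed second difference is the negative of
$$\varphi(a+1,b+1)-\varphi(a+1,b)-\varphi(a,b+1)+\varphi(a,b)$$
for some $a$ and $b$. This expression equals $1$ if $ab=0$, and $0$ otherwise. Thus $F_r$ is submodular.

The function is positive only when $a=b=0$. It is negative exactly when one of $a,b$ is zero and the other is at least $2$. This gives the probabilities. Finally, $\E F_r=2^{1-r}(1-r/2)-4^{-r}<0$.
\end{proof}

\runin{The exponent and the coefficient.} Take $f=F_r$ and $\theta=t=0$ in Theorem~\ref{th:main}. As $r\to\infty$ we have $\delta\to0$ and $\Pr[f>0]=(1/4+o(1))\delta^2$. So the leading term is exact, whatever the value of $C$.

\runin{The moment.} Since $\E F_r<0$,
$$\|(F_r-\E F_r)_+\|_p\ge4^{-r/p},\qquad\|(F_r-\E F_r)_-\|_q\le r\,2^{(1-r)/q}.$$
For $p>2q$ the ratio of these norms is unbounded. So $2q$ cannot be increased in Corollary~\ref{cor:moments}. Also, the peak lies $\Omega(2^{r/2}/r)$ standard deviations above the mean and has probability $4^{-r}$. So Theorem~\ref{th:monotone} needs monotonicity.

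\runin{The threshold.} Let $f(x)=x_1(1-x_2)$, with $\mu_1=1/k$ and $\mu_2=1-1/k$. Then $\Pr[f>0]=\Pr[f\ge\E f]=1/k^2$ and $\Pr[f<0]=0$. Thus Theorem~\ref{th:main-k} is false for $\rho=1/k^2$, and Theorem~\ref{th:mean-k} is tight up to the factor $81$.

\runin{Larger classes.} An XOS function is a maximum of linear functions with non-negative coefficients. Consider
$$f(x)=\max\Big\{x_1,\dots,x_{2r},\ \frac{x_1+\dots+x_r}{r-1}\Big\}.$$
Under the uniform distribution, $\Pr[f>1]=2^{-r}$ and $\Pr[f<1]=4^{-r}$. Moreover $\E f>1$, so $\Pr[f\ge\E f]=2^{-r}$. Hence Theorems~\ref{th:main} and~\ref{th:mean} both fail for XOS functions.

\subsection{Information-Theoretic Lower Bound for Learning Upper Bounds}

We place $F_r$ on a random set of coordinates. A learner that misses the valleys then knows almost nothing about the location of the peak.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $r$ with $16m\le2^r<32m$. Let $I,I'$ be a uniformly random pair of disjoint $r$-element subsets of $[n]$, and put
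$$f(x)=\frac12+\frac{F_r(x_I,x_{I'})}{2r}.$$
By Lemma~\ref{lem:example}, $f$ is submodular with values in $[0,1]$. Let $h$ be the output of the algorithm on $f$. Let $h_0$ be its output with the same sample points and the same coins when every label is $1/2$. Then $h_0$ is independent of $(I,I',x)$, where $x$ is the test point. For every value of $(I,I',x)$, the probability that $h\neq h_0$ is at most $m\,2^{1-r}\le1/8$.

Let $Q$ be the event that $x$ is all ones on $I$ and all zeros on $I'$. It has probability $4^{-r}$, and on $Q$ we have $f(x)=1/2+1/(2r)$. Conditioned on $Q$, the point $x$ is still independent of $h_0$. Its density with respect to the uniform distribution is
$$4^r\binom{|x|}{r}\binom{n-|x|}{r}\Big/\bigg(\binom nr\binom{n-r}{r}\bigg),$$
where $|x|$ is the number of ones. For fixed $r$, this density tends to $1$ in probability as $n\to\infty$. So for large $n$, the conditional law of $x$ is within total variation distance $1/8$ of uniform. Therefore
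$$\Pr[f(x)>h(x)]\ \ge\ 4^{-r}\Big(\Pr\Big[h_0(x)<\frac12+\frac1{2r}\Big]-\frac14\Big),$$
where $x$ is uniform on the right-hand side. By assumption, the left-hand side is at most $1/(4096m^2)<4^{-r}/4$. Hence $h_0(x)\ge1/2+1/(2r)$ with probability at least $1/2$, and $\E\|h_0-1/2\|_1\ge1/(4r)$.
\end{proof}

\end{document}
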